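# Recurrent models pay for reading once: a sharp memory-recall tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora et al. (2024) proved that a recurrent model needs $\Omega(N)$ bits of state to perform associative recall over $N$ key-value pairs. Later work raised this to about $N\log q$ bits for $q$ possible values, which is the cost of the values alone. We show that reading the context once carries a further cost, and we determine it.

Let there be $c$ possible keys, let $\varepsilon$ be the recall error, and let $\delta$ be the allowed probability of answering an absent key. Put $\kappa=\log\min\{1/\varepsilon,c/N\}$. Under mild conditions on the parameters, as $\kappa\to\infty$ the optimal state size is $(1-\varepsilon)\beta+o(1)$ bits per pair, where
$$2^\beta=\frac q\delta+\frac{(q-1)\kappa}{\beta}.$$
For example, with binary values, $c\ge N^2$, error $1/N$, and only present keys scored, the optimum is $N(\log\log N-\log\log\log N+o(1))$ bits. One-way communication arguments cannot prove more than $N+o(N)$ in this setting.

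## 1 Introduction

A recurrent language model compresses its context into a state of fixed size, and that size limits what it can recall. Arora et al. (2024) measured this tradeoff on multi-query associative recall (MQAR). Their Theorem 3.1 shows, by reduction from the index problem, that every recurrent model needs $\Omega(N)$ bits.

That proof and its later refinements use only that the final state is a short summary of the context. But a recurrent model must also build the summary one pair at a time, after forgetting most of what identified the earlier keys. *How much memory does recall take once this is accounted for?*

We answer this up to $o(1)$ bits per pair when the error is small. Two costs compete.

1. **Locating old keys.** To avoid overwriting an association, the model needs to know which keys might be in use. Narrowing them to a fraction $\nu$ of the vocabulary costs $\log(1/\nu)$ bits per stored pair.
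2. **Recording conflicts.** A new key lands in that fraction with probability $\nu$. If its value differs from the stored answer, the model must change its answer there while leaving almost all others intact. This costs about $\kappa$ bits, which stay occupied until the end.

We prove that every recurrent model pays both costs at every time, and we integrate the resulting inequality over the sequence. We then give a model, Thaw, that meets the bound. Since the optimum can be superlinear in $N$ for binary values, the $\Omega(N)$ bound is not tight even in order of growth.

## 2 Preliminaries and Related Work

Logarithms are in base 2.

**Recall.** A *context* is a sequence $(k_1,v_1),\dots,(k_N,v_N)$ with distinct keys $k_t\in[c]$ and values $v_t\in[q]$, where $q\ge2$. A *random context* is uniform over all such sequences. In MQAR (Arora et al., 2023), the query $k_j$ should be answered with $v_j$.

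**Recurrent models.** As in Arora et al. (2024), the updates are arbitrary and may depend on position. We also allow a random seed $R$, independent of the context. Like the weights, it is not counted as state.

**Definition 2.1.** A *recurrent model with $B$ bits* has a fixed initial state $Z_0$ and states
$$Z_t=f_t(Z_{t-1},k_t,v_t,R)\in\{0,1\}^B.$$
It answers a query $k$ with $h(k)=g(Z_N,k,R)\in[q]\cup\{\bot\}$. It is *$(\varepsilon,\delta)$-accurate* if, on a random context,

- $\Pr[h(k_J)\ne v_J]\le\varepsilon$ for uniform $J\in[N]$, and
- $\Pr[h(k)\neq\bot]\le\delta$ for a uniform key $k$ absent from the context.

We write $B^*$ for the least $B$ for which such a model exists.

The usual benchmark scores only present keys, which is the case $\delta=1$. A model that meets these guarantees at each of several queries meets them at the first, so lower bounds on $B^*$ apply to MQAR.

**Memory bounds for recall.** Counting and communication bounds for recurrent models also appear in Jelassi et al. (2024), Wen et al. (2024) and Bhattamishra et al. (2024). For associative recall, Zhou (2026) obtains $N((1-\varepsilon)\log q-1)$ bits. Koren et al. (2026) prove an $\Omega(N\log q)$ bound and give a simplified Mamba with state dimension of that order when $c=q$. Wang et al. (2026) give Fano-type bounds, including $N\log q$ for exact recall. These three bounds measure the information in the values, and none exceeds $N\log q$.

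**Retrieval data structures.** If all pairs are available at once, about $N\log(q/\delta)$ bits are necessary and sufficient (Carter et al., 1978; Dietzfelbinger and Pagh, 2008; Porat, 2009; Naor and Pekel, 2023). Extra costs for insertions were found by Mortensen et al. (2005), who proved an $\Omega(N\log\log N)$ bound for retrieval, and by Lovett and Porat (2010) for membership filters.

The closest work is by Kuszmaul et al. (2025). They study always-correct structures supporting insertions and value updates. For $N^3\le c\le\mathrm{poly}(N)$ and $q\le N$, they show that the optimal expected space is
$$N\log q+\Theta\Big(N+N\log\frac{\log N}{\log q}\Big).$$
This determines the excess over $N\log q$ up to a constant factor. Our setting has no value updates and allows errors. In it we determine the excess up to an additive $o(N)$, including its dependence on $\varepsilon$, $\delta$ and $c$.

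**Ideas we build on.** Studying the keys to which an intermediate state is committed goes back to Mortensen et al. and to Lovett and Porat. Fingerprints with a separate collision list are standard (Mortensen et al., 2005; Demaine et al., 2006). Kuszmaul et al. spend idle memory on long fingerprints and shorten them as it fills. Our conversion to a static structure is in the spirit of the insertion-only filter of Kuszmaul and Walzer (2024). The new ingredients are an inequality that adds the two costs with negligible loss, and a forgetting schedule that makes it tight.

## 3 The Price of One Pass: Memory-Recall Frontier

This section states the tradeoff and explains its form. The proofs are in Appendix A.

### 3.1 The optimal state size

**Theorem 3.1.** There is an absolute constant $\kappa_0$ for which the following holds. Let $\kappa=\log\min\{1/\varepsilon,c/N\}$, and suppose that
$$\kappa\ge\kappa_0,\qquad \max\{\varepsilon,\kappa N/c\}\le\delta\le1,\qquad \log(q/\varepsilon)\le N^{1/6}.$$
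Let $\beta$ be the unique positive solution of
$$2^\beta=\frac q\delta+\frac{(q-1)\kappa}{\beta}.\tag{1}$$
Then
$$(1-\varepsilon)\beta-O\Big(\frac1\beta+\frac{\log\kappa}{\kappa}\Big)\;\le\;\frac{B^*}{N}\;\le\;(1-\varepsilon)\beta+O\Big(\frac{\log^2\beta}{\beta}+\frac1\kappa\Big).$$

The implied constants are absolute. Since $\beta2^\beta\ge\kappa$, both error terms vanish as $\kappa\to\infty$, uniformly in the other parameters. The choice $\delta=1$ is always allowed.

The lower bound applies to any architecture whose state is stored in finite precision. For Mamba or Based, of any depth, it bounds the total number of state entries times the bits per entry.

**Corollary 3.2.** Let $\delta=1$.

1. Fix $q$, and let $\varepsilon\to0$ with $c\ge N/\varepsilon$ and $\log(q/\varepsilon)\le N^{1/6}$. Then
$$B^*/N=\log\log\tfrac1\varepsilon-\log\log\log\tfrac1\varepsilon+\log(q-1)+o(1).$$
2. Fix $a>1$ and $b>0$, and let $q=c=\lceil N^a\rceil$ and $\varepsilon=N^{-b}$. As $N\to\infty$,
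$$B^*/N=\log c+\log\Big(1+\frac{\min\{b,a-1\}}{a}\Big)+o(1).$$

*Proof.* In both cases $\varepsilon\beta\to0$. In the first, (1) gives $\beta2^\beta\sim(q-1)\kappa$, so $\beta\sim\log\kappa$. In the second, $\beta\sim a\log N$ and $\kappa\sim\min\{b,a-1\}\log N$. Substitute into the right side of (1). ∎

**Remark 3.3.** One-way communication does not detect the second term of (1). Let the seed list $\lceil(q/\delta)^N\ln(1/\varepsilon)\rceil$ independent random maps $[c]\to[q]\cup\{\bot\}$. At each key, independently, a map takes each value in $[q]$ with probability $\delta/q$. An encoder who sees the whole context names the first consistent map, or the constant map $\bot$ if there is none. This is $(\varepsilon,\delta)$-accurate and uses $N\log(q/\delta)+O(\log N)$ bits.

### 3.2 Where the formula comes from

The following is intuition for the proof. Let $\theta=1-1/q$. Suppose that after a fraction $x$ of the context, the model is committed to its final answer on a fraction $\nu(x)$ of the keys. With $b$ bits per pair, the two costs from Section 1 suggest
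$$b\ \ge\ x\log\frac q{\nu(x)}+\Gamma(x),\qquad \Gamma(x)=\theta\kappa\int_0^x\nu.$$
Conflicts use up memory, which forces $\nu$ to grow, which causes more conflicts. Quantitatively, $2^{-\Gamma}\nu\ge q2^{-b/x}$. So $2^{-\Gamma}$ starts at $1$ and falls by at least about $\theta\kappa q2^{-b}/b$. Since $\nu(1)\le\delta$, it ends no lower than $q2^{-b}/\delta$. These two quantities sum to at most $1$, and equality is equation (1).

## 4 The Thaw Model

Thaw keeps the inequality of Section 3.2 nearly tight near the end of the context, where almost all conflicts occur.

**Collect.** For all but an $O(\log\beta/\beta)$ fraction of the context, values are stored in a table under fingerprints of their keys. The fingerprints are long enough that collisions are negligible.

**Freeze.** The table is then replaced by a function giving the right values and a nested sequence of sets containing the stored fingerprints.

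**Thaw.** As the last pairs arrive, the smallest sets are discarded to make room. A pair that conflicts with the frozen function inside the current set goes to an exception list, at a cost of about $\kappa$ bits.

**Theorem 4.1.** Under the hypotheses of Theorem 3.1, Thaw uses
$$N\big((1-\varepsilon)\beta+O(\log^2\beta/\beta+1/\kappa)\big)$$
bits. Fix any context, any time and any query. Over the seed, a key that has appeared is answered wrongly with probability at most $\varepsilon$. Any other key receives an answer other than $\bot$ with probability at most $\delta$.

Queries do not change the state, so any number of them can be interleaved with the pairs. For $\delta=1$, fixing the best seed gives a deterministic $(\varepsilon,1)$-accurate model.

## 5 Conclusion

Equation (1) gives the memory-recall frontier of recurrent models at small error. Its first term is the cost of summarizing a context, and its second is the cost of doing so in one pass.

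Two questions remain open. We do not determine the exact rate at a fixed error such as $1/3$. Also, Thaw uses the unrestricted updates of Definition 2.1, and we do not know how closely linear attention or Mamba can approach it.

## References

- S. Arora et al. Zoology: Measuring and improving recall in efficient language models. arXiv:2312.04927, 2023.
- S. Arora et al. Simple linear attention language models balance the recall-throughput tradeoff. ICML, 2024. arXiv:2402.18668.
- D. Barber and F. Agakov. The IM algorithm: a variational approach to information maximization. NeurIPS, 2003.
- S. Bhattamishra, M. Hahn, P. Blunsom and V. Kanade. Separations in the representational capabilities of transformers and recurrent architectures. arXiv:2406.09347, 2024.
- L. Carter, R. Floyd, J. Gill, G. Markowsky and M. Wegman. Exact and approximate membership testers. STOC, 1978.
- E. Demaine, F. Meyer auf der Heide, R. Pagh and M. Pătraşcu. De dictionariis dynamicis pauco spatio utentibus. LATIN, 2006.
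- M. Dietzfelbinger and R. Pagh. Succinct data structures for retrieval and approximate membership. ICALP, 2008.
- S. Jelassi, D. Brandfonbrener, S. Kakade and E. Malach. Repeat after me: Transformers are better than state space models at copying. ICML, 2024.
- Y. Koren, A. Ben-Kish, R. Giryes, L. Wolf and I. Zimerman. On the recall scaling laws in Mamba. arXiv:2609.07681, 2026.
- W. Kuszmaul, A. Putterman, T. Xu, H. Zhou and R. Zhou. Tight bounds and phase transitions for incremental and dynamic retrieval. SODA, 2025. arXiv:2410.10002.
- W. Kuszmaul and S. Walzer. Space lower bounds for dynamic filters and value-dynamic retrieval. STOC, 2024.
- S. Lovett and E. Porat. A lower bound for dynamic approximate membership data structures. FOCS, 2010.
- C. Mortensen, R. Pagh and M. Pătraşcu. On dynamic range reporting in one dimension. STOC, 2005.
- M. Naor and E. Pekel. Adjacency sketches in adversarial environments. arXiv:2309.03728, 2023.
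- E. Porat. An optimal Bloom filter replacement based on matrix solving. CSR, 2009.
- J. Wang, L. Brunswic and B. Sengupta. What exact recall costs, and what it misses. arXiv:2612.13325, 2026.
- K. Wen, X. Dang and K. Lyu. RNNs are not Transformers (yet). arXiv:2402.18510, 2024.
- Y. Zhou. The impossibility triangle of long-context modeling. arXiv:2605.05066, 2026.

## A Theoretical Results

Section A.1 fixes notation. Section A.2 proves the lower bound in Theorem 3.1. Section A.3 proves Theorem 4.1, which gives the upper bound.

### A.1 Notation

We assume the hypotheses of Theorem 3.1 throughout. Put
$$\theta=1-\frac1q,\qquad\lambda=\frac{\theta\kappa}{\beta},\qquad r=\beta-\log q,$$
so that (1) reads $2^r=1/\delta+\lambda$. We have $\beta\ge\log(q/\delta)\ge1$ and $1/\delta\le2^\kappa$. Hence $\beta\le\log q+\kappa+1$, and
$$\varepsilon\le2^{-\kappa},\qquad\kappa\le N^{1/6},\qquad\beta\le2N^{1/6},\qquad\beta2^\beta\ge\kappa.\tag{2}$$
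By choosing $\kappa_0$, we may therefore take $\kappa$, $\beta$ and $N$ larger than any given constant.

### A.2 The Lower Bounds

Fix an $(\varepsilon,\delta)$-accurate model with $B$ bits. Write $X_j=(k_j,v_j)$ and $\varepsilon_j=\Pr[h(k_j)\ne v_j]$, so that $\sum_j\varepsilon_j\le\varepsilon N$.

#### A.2.1 Making the pairs independent

**Setup.** Let $s=\lfloor c/N\rfloor$. Then $s\ge2^{\kappa-1}$ and $1/s\le2\delta/\kappa$. Draw a uniform $N\times s$ array $D$ of distinct keys, with rows $K_1,\dots,K_N$. Choose an independent uniform position in each row, and let $k_j$ be the chosen entry of $K_j$. Call the other entries *decoys*. Adding independent uniform values gives a random context.

Put $W=(D,R)$. Given $W$, the pairs are independent and $X_j$ is uniform on $K_j\times[q]$. The model does not see $D$. Let $Y_j$ be a further uniform element of $K_j\times[q]$, independent of the context given $W$.

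We use the standard variational bound on mutual information (Barber and Agakov, 2003) in the following form.

**Lemma A.1.** Fix $t\le N$. For $j\le t$, let $w_j$ be a positive function on $[c]\times[q]$ determined by $(W,X_{<j},Z_t)$. Then
$$B\ge\sum_{j\le t}\big(\mathbb E\log w_j(X_j)-\log\mathbb E\,w_j(Y_j)\big).$$

*Proof.* Let $\bar w_j$ be the average of $w_j$ over $K_j\times[q]$. Then $w_j/(sq\bar w_j)$ is a probability distribution on that set. Entropy is at most cross-entropy, so
$$H(X_j\mid W,X_{<j},Z_t)\le\log(sq)+\mathbb E\log\bar w_j-\mathbb E\log w_j(X_j).$$
Also $H(X_j\mid W,X_{<j})=\log(sq)$, and Jensen's inequality gives $\mathbb E\log\bar w_j\le\log\mathbb E\,w_j(Y_j)$. Thus the $j$th summand is at most $I(X_j;Z_t\mid W,X_{<j})$. These terms sum to $I(X_{\le t};Z_t\mid W)\le B$. ∎

#### A.2.2 Commitments and conflicts

For $0\le t\le N$, define
$$p_t(k,v)=\Pr[h(k)=v\mid W,X_{\le t}].$$
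For fixed $(k,v)$ this is a martingale in $t$. It can be computed by running the model from $Z_t$ on independent uniform pairs from $K_{t+1}\times[q],\dots,K_N\times[q]$. So the function $p_t$ is determined by $(R,Z_t,K_{>t})$.

Let $\eta=\kappa^32^{-\kappa}$, so that $1/s\le\eta\le1/5$. Define the *committed* pairs and the *conflicting* pairs by
$$P_t=\{(k,v):p_t(k,v)\ge1-\eta\},$$
$$Q_t=\{(k,v):p_t(k,u)\ge1-2\eta\text{ for some }u\in[q]\setminus\{v\}\}.$$
A key occurs in at most one pair of $P_t$. If it occurs in one, we call it committed at time $t$.

Set $\mu_0=0$. For $t\ge1$, let $\mu_t$ be the probability that a uniform decoy $d$ from a row $j\le t$ is committed at time $t$. This event is determined by $(d,R,X_{\le t},K_{>t})$, whose law is the same for every $j\le t$. Thus $\mu_t$ does not depend on the row.

At time $N$, the committed keys are those with $h(k)\ne\bot$. Given the context and seed, a decoy is a uniform absent key. Hence
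$$\mu_N\le\delta.\tag{3}$$

**Lemma A.2.** For $1\le j\le t\le N$:

- (a) $\Pr[X_j\notin P_t]\le\varepsilon_j/\eta$.
- (b) $\Pr[Y_j\in P_t]\le(\mu_t+1/s)/q$.
- (c) $\Pr[X_j\in Q_{j-1}]\ge\theta\mu_{j-1}$.
- (d) $\Pr[Y_j\in P_t\cap Q_{j-1}]\le4\eta/q$.

*Proof.* (a) Since $X_j$ is determined by $X_{\le t}$, we have $\mathbb E[1-p_t(X_j)]=\varepsilon_j$. Apply Markov's inequality.

(b) The key of $Y_j$ is $k_j$ with probability $1/s$, and is otherwise a uniform decoy from row $j$. If the key is committed, the independent value of $Y_j$ matches with probability $1/q$.

(c) The case $j=1$ is trivial. For $j\ge2$, choose a uniform decoy $d$ in row 1 and exchange the entries $d$ and $k_j$ of $D$. Keep the chosen positions, the values and the seed. This preserves the joint distribution, and the new $j$th key is $d$.

The exchange leaves $Z_{j-1}$ unchanged. Among the rows $K_j,\dots,K_N$ it alters a single entry, which a random continuation selects with probability $1/s$. So each number $p_{j-1}(k,u)$ changes by at most $1/s\le\eta$.

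Before the exchange, $d$ is committed at time $j-1$ with probability $\mu_{j-1}$. It follows that
$$\Pr\big[\max_u p_{j-1}(k_j,u)\ge1-2\eta\big]\ge\mu_{j-1}.$$
The value $v_j$ is independent of $(W,X_{<j},k_j)$, so it differs from the maximizer with probability $\theta$.

(d) Condition on $(W,X_{<j})$ and on $Y_j=(k,v)$. By the martingale property and Markov's inequality, $(k,v)\in P_t$ has conditional probability at most $p_{j-1}(k,v)/(1-\eta)$.

For fixed $k$, at most one $u$ has $p_{j-1}(k,u)\ge1-2\eta$. So the sum of $p_{j-1}(k,v)$ over those $v$ with $(k,v)\in Q_{j-1}$ is at most $2\eta$. Averaging over $v$ gives at most $2\eta/((1-\eta)q)\le4\eta/q$. ∎

#### A.2.3 The memory budget

We first recover the static bound, and then add the cost of conflicts.

**Lemma A.3.** $B/N\ge(1-\varepsilon)\log(q/\delta)-O(1/\kappa)$.

*Proof.* Let $\nu=\delta+1/s$, so that $\nu\le\delta(1+2/\kappa)\le q$. Apply Lemma A.1 with $t=N$ and
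$$w_j=\frac1\kappa+\frac q\nu\mathbf 1_{P_N}.$$
By (3) and Lemma A.2(b), $\mathbb E\,w_j(Y_j)\le1+1/\kappa$. Since $X_j\in P_N$ exactly when $h(k_j)=v_j$,
$$\mathbb E\log w_j(X_j)\ge(1-\varepsilon_j)\log(q/\nu)-\varepsilon_j\log\kappa.$$
Average over $j$ and use $\varepsilon\le2^{-\kappa}$. ∎

**Proposition A.4.** Suppose $\log q\le\kappa^2$. Put
$$\nu_t=\mu_t+\kappa^{-3},\qquad\kappa'=\kappa-7\log\kappa-2,\qquad\Gamma_t=\frac{\theta\kappa'}N\sum_{j=1}^{t-1}\nu_j.$$
Then for every $1\le t\le N$,
$$\frac BN+O\Big(\frac1\kappa\Big)\ \ge\ \frac tN\log\frac q{\nu_t}+\Gamma_t.\tag{4}$$

*Proof.* The set $P_t$ is determined by $(W,Z_t)$, and $Q_{j-1}$ by $(W,X_{<j})$. We may therefore apply Lemma A.1 with
$$w_j=\frac1\kappa+\frac q{\nu_t}\mathbf 1_{P_t}+\frac q{4\eta\kappa}\mathbf 1_{P_t\cap Q_{j-1}}.$$
Since $1/s\le\kappa^{-3}$, parts (b) and (d) of Lemma A.2 give $\mathbb E\,w_j(Y_j)\le1+2/\kappa$.

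As $\nu_t\ge\kappa^{-3}$, we have $\log\frac q{4\eta\kappa}\ge\log\frac q{\nu_t}+\kappa'$. Checking points inside and outside $P_t$ separately gives
$$\log w_j\ \ge\ \log\frac q{\nu_t}+\kappa'\mathbf 1_{Q_{j-1}}-\Big(\log\frac q{\nu_t}+\kappa'+\log\kappa\Big)(1-\mathbf 1_{P_t}).$$
The bracket is positive and is $O(\kappa^2)$. By parts (a) and (c),
$$\mathbb E\log w_j(X_j)\ge\log\frac q{\nu_t}+\theta\kappa'\mu_{j-1}-O(\kappa^2\varepsilon_j/\eta).$$
Sum over $j\le t$, using $\sum_j\varepsilon_j/\eta\le N\kappa^{-3}$. Replacing each $\mu_j$ by $\nu_j$ changes the sum by at most $N\kappa^{-2}$. ∎

#### A.2.4 Proof of the lower bound in Theorem 3.1

Suppose first that $\log q>\kappa^2$ or $\delta<\kappa^{-2}$. Then $\delta\lambda\le1/\kappa$, so
$$\beta=\log(q/\delta)+\log(1+\delta\lambda)=\log(q/\delta)+O(1/\kappa).$$
Lemma A.3 gives the result in this case.

Otherwise Proposition A.4 applies, and (3) gives $\nu_N\le\delta(1+1/\kappa)$. Let $b>0$ be the left side of (4), with one constant valid for all $t$. We may assume $b\le\beta$, since otherwise we are done.

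From (4),
$$\log(q/\nu_t)\le(b-\Gamma_t)N/t\le bN/t-\Gamma_t.$$
Equivalently,
$$2^{-\Gamma_t}\nu_t\ge q\,2^{-bN/t}.\tag{5}$$
The increment $z=\Gamma_{t+1}-\Gamma_t=\theta\kappa'\nu_t/N$ is at most $2\kappa/N$. Using $1-2^{-z}\ge(1-z)z\ln2$ and (5),
$$2^{-\Gamma_t}-2^{-\Gamma_{t+1}}\ge\Big(1-\frac{2\kappa}N\Big)\frac{\theta\kappa'q\ln2}{N}\,2^{-bN/t}.\tag{6}$$

To sum this, note that $y^{-2}\ge e^{-2(y-1)}$ for $y\ge1$, and hence
$$\int_0^12^{-b/x}\,dx=\int_1^\infty2^{-by}y^{-2}\,dy\ge\frac{2^{-b}}{b\ln2+2}.$$
The function $2^{-b/x}$ is increasing and $b\le\beta$, so
$$\frac1N\sum_{t=1}^{N-1}2^{-bN/t}\ge2^{-b}\Big(\frac1{\beta\ln2+2}-\frac1N\Big).$$

Sum (6) over $1\le t<N$, and add the bound $2^{-\Gamma_N}\ge q2^{-b}/\nu_N$ from (5). The left side telescopes to $2^{-\Gamma_1}=1$. Therefore
$$\frac{2^b}q\ \ge\ \frac1{\nu_N}+\Big(1-\frac{2\kappa}N\Big)\theta\kappa'\Big(\frac{\ln 2}{\beta\ln2+2}-\frac{\ln 2}N\Big).$$
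By (2), both $\kappa/N$ and $\beta/N$ are $O(1/\kappa)$. So the right side is at least
$$\Big(1-O\Big(\frac1\beta+\frac{\log\kappa}\kappa\Big)\Big)\Big(\frac1\delta+\lambda\Big).$$
Since $q(1/\delta+\lambda)=2^\beta$, we obtain $B/N\ge\beta-O(1/\beta+\log\kappa/\kappa)$. ∎

### A.3 The Upper Bound

#### A.3.1 Primitives

We need two standard covering facts.

**Lemma A.5.** Let $0\le m\le a'\le a\le F$ be integers.

1. There is a family of at most $\lceil q^m(F\ln(q+1)+1)\rceil$ maps $[F]\to[q]$ such that every partial map with $m$ entries is extended by one of them.
2. For each $A\subseteq[F]$ of size $a$, there is a family of at most $\lceil(F+1)\binom am/\binom{a'}m\rceil$ subsets of $A$, each of size $a'$, such that every $m$-subset of $A$ lies in one of them.

*Proof.* Suppose there are at most $M$ objects and a random candidate covers each with probability $p$. Then $\lceil(\ln M+1)/p\rceil$ independent candidates leave fewer than one object uncovered in expectation. For part 1, take $M=(q+1)^F$ and $p=q^{-m}$. For part 2, take $M=2^F$ and $p=\binom{a'}m/\binom am$. ∎

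We fix these families in advance. To bound the cost of storing a set, we use, for any $M>0$,
$$\binom Vm\le\frac{V^m}{m!}\le\Big(\frac VM\Big)^me^M.\tag{7}$$

#### A.3.2 The model

**Setup.** The seed selects a uniform set of $\lfloor\varepsilon(1-1/\beta)N\rfloor$ positions, and the model ignores the pairs there. The number $n$ of remaining pairs satisfies
$$N/2\le n\le(1-\varepsilon)N+\varepsilon N/\beta+1.\tag{8}$$
Condition on this selection and renumber the remaining pairs $1,\dots,n$. Set
$$F=\lceil n\beta^22^r\rceil,\qquad U=\lceil8n\beta2^\kappa\rceil,\qquad L=\Big\lceil\frac{3n\log\beta}\beta\Big\rceil,\qquad t_0=n-L.$$
Since $2^r\ge\max\{1/\delta,\kappa/(2\beta)\}$,
$$\frac nF\le\min\Big\{\frac\delta{\beta^2},\frac2{\beta\kappa}\Big\}.\tag{9}$$

Identify $[q]$ with $\mathbb Z_q$. The seed also supplies three independent functions of the key:

- a uniformly random *fingerprint* $\phi:[c]\to[F]$;
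- a uniformly random *mask* $\rho:[c]\to\mathbb Z_q$;
- a *tag* $\tau:[c]\to[U]$, which is a fixed injection if $c\le U$ and uniformly random otherwise.

If $c>U$, then $c/N>2^\kappa$, so $2^{-\kappa}=\varepsilon$. In either case, a given key shares its tag with one of $n$ other given keys with probability at most $\varepsilon/(8\beta)$.

The model stores the masked values $u_t=v_t+\rho(k_t)$. Because the keys are distinct, the pairs $(\phi(k_t),u_t)$ are independent and uniform for every fixed context.

**Schedule.** For $x\ge0$, let
$$G(x)=2^{r+x+2/\beta}-\lambda,\qquad C(x)=-\log\big(1-\lambda2^{-r-x-2/\beta}\big).$$
Direct calculation gives
$$\log G(x)=r+x+\frac2\beta-C(x),\qquad C(x)=\lambda\int_x^\infty\frac{dy}{G(y)}.\tag{10}$$
Using $2^r-\lambda=1/\delta$, and $2^{-y}\le1-y/2$ on $[0,1]$, we also have
$$G(x)\ge2^{2/\beta}/\delta,\qquad0\le C(x)\le\log\beta.\tag{11}$$

For $t_0\le t\le n$ and integers $\ell\ge0$, put
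$$x_t=\frac{\beta(n-t)}n,\qquad\ell_t=\lfloor\beta\log G(x_t)\rfloor,\qquad a_\ell=\min\{F,\lceil F2^{-\ell/\beta}\rceil+n\}.$$
The level $\ell_t$ is nonnegative, nonincreasing in $t$, and $O(\beta^2)$. Moreover,
$$\frac{a_{\ell_t}}F\le\frac{2^{1/\beta}}{G(x_t)}+\frac{2n}F.\tag{12}$$

**Updates.** The model keeps a table $T$ from fingerprints to masked values, and an exception list from tags to masked values. To make pair $t$ an *exception* is to write $u_t$ under $\tau(k_t)$ in the list.

1. *Collect.* For $t\le t_0$, make pair $t$ an exception if $\phi(k_t)$ is already in $T$. Otherwise add it to $T$.

2. *Freeze.* At the end of step $t_0$, let $S$ be the set of fingerprints in $T$, and let $m=|S|$. By Lemma A.5, choose a map $\psi$ extending $T$, and successively choose sets
$$[F]=A_0\supseteq A_1\supseteq\dots\supseteq A_{\ell_{t_0}}\supseteq S,\qquad|A_\ell|=a_\ell.$$
Store $m$, the index of $\psi$, and the index of each $A_\ell$ in the family for $A_{\ell-1}$. Empty $T$.

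3. *Thaw.* For $t>t_0$, first discard the indices of the sets beyond $A_{\ell_t}$. Make pair $t$ an exception if $\phi(k_t)$ is already in $T$, or if $\phi(k_t)\in A_{\ell_t}$ and $\psi(\phi(k_t))\ne u_t$. Otherwise add it to $T$.

By (12), the probability that pair $t$ is an exception, given the earlier steps, is at most
$$\pi_t=\begin{cases}n/F,&t\le t_0,\\[2pt] 3n/F+\theta2^{1/\beta}/G(x_t),&t>t_0.\end{cases}$$
Let $E_t$ count the exceptions up to time $t$. If ever
$$E_t>\sum_{i\le t}\pi_i+\frac n{\beta\kappa},\tag{13}$$
the model *aborts*: it enters a fixed state in which every answer is $\bot$.

**Queries.** On query $k$, use the first of the following that is available, and subtract $\rho(k)$:

1. the exception stored under $\tau(k)$;
2. the entry of $T$ stored under $\phi(k)$;
3. the value $\psi(\phi(k))$, provided $t\ge t_0$ and $\phi(k)\in A_{\ell_t}$.

If none is available, answer $\bot$.

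#### A.3.3 Proof of Theorem 4.1

**Present keys.** By the Azuma–Hoeffding inequality, a union bound over $t$, and (2), the model aborts with probability at most
$$n\exp\big(-2n/(\beta\kappa)^2\big)\le N\exp(-N^{1/3}/4)\le\varepsilon/(2\beta).$$
The last step uses $\varepsilon\ge2^{-N^{1/6}}$.

Suppose the model has not aborted, the queried pair was not ignored, and its tag is shared with no other stored key. There are three cases.

- The pair is an exception. Then rule 1 answers correctly.
- The pair is in $T$. Then rule 1 is unavailable and rule 2 answers correctly.
- The pair was frozen. Then rule 1 is unavailable, its fingerprint lies in every $A_\ell$, and $\psi$ gives its masked value. A later pair with that fingerprint enters $T$ only if it agrees with $\psi$. So whichever of rules 2 and 3 applies is correct.

The total error is at most $\varepsilon(1-1/\beta)+\varepsilon/(2\beta)+\varepsilon/(8\beta)\le\varepsilon$.

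**Absent keys.** Rule 1 applies with probability at most $\varepsilon/(8\beta)\le\delta/(8\beta)$. The query's fingerprint is independent of the state. By (9), (11) and (12), the probability of an answer other than $\bot$ is at most
$$\frac\delta{8\beta}+\frac{3n}F+\delta2^{-1/\beta}\le\delta\Big(\frac1{8\beta}+\frac3{\beta^2}+1-\frac1{2\beta}\Big)\le\delta,$$
since $\beta\ge8$.

**State size before freezing.** Write $\Delta=n\log^2\beta/\beta$, so that $L\log\beta=O(\Delta)$. Counters, set sizes and rounding take $O(\log N)$ bits.

Consider a run that has not aborted. By (9) and (13), $E_t\le3n/(\beta\kappa)\le L$ for $t\le t_0$. Hence $E_t\le2L$ at all times. By (7) with $M=L$, the set of exception tags takes at most
$$\kappa E_t+O(\Delta)\tag{14}$$
bits, which is $O(\Delta)$ before freezing.

By (7) with $M=n$, the fingerprints in $T$ and all stored values together take at most
$$t_0(\log q+r+2\log\beta+1)+2n\le n(\beta-\log\beta+3)\le n\beta$$
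bits.

**State size after freezing.** Fix $t\ge t_0$. The state has four parts.

1. *Values.* Each pair contributes to at most one of $\psi$, $T$ and the exception list. By Lemma A.5, the index of $\psi$ and the other values take $t\log q+O(\beta+\log N)$ bits.

2. *Nested sets.* The binomial ratios in Lemma A.5 telescope. The indices therefore take
$$\log\Big(\binom Fm\Big/\binom{a_{\ell_t}}m\Big)+O(\beta^2\log F)$$
bits. The ratio is $1$ if $a_{\ell_t}=F$. Otherwise it is at most $(F/(a_{\ell_t}-m))^m\le2^{m\ell_t/\beta}$. By (2), $\beta^2\log F=O(\sqrt N)=O(\Delta)$. So this part takes at most $t_0\log G(x_t)+O(\Delta)$ bits.

3. *Fingerprints in $T$.* There are at most $t-t_0\le L$ of them. By (7) with $M=L$, they take at most $(t-t_0)r+O(\Delta)$ bits.

4. *Exception tags.* The function $G$ is increasing and at least $1$, and the points $x_i$ are spaced $\beta/n$ apart. By (10),
$$\theta\kappa\sum_{t_0<i\le t}\frac1{G(x_i)}\le\kappa+n\lambda\int_{x_t}^\infty\frac{dy}{G(y)}=\kappa+nC(x_t).$$
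With (9), (11) and (13), this gives
$$\kappa E_t\le2^{1/\beta}\big(\kappa+nC(x_t)\big)+7n/\beta=nC(x_t)+O(\Delta).$$
By (14), the tags take at most $nC(x_t)+O(\Delta)$ bits.

**Overall cost.** Add the four parts, using (10) and $t\beta=n\beta-nx_t$. Up to $O(\Delta)$, the total is
$$\begin{aligned}
&t\log q+t_0\log G(x_t)+(t-t_0)r+nC(x_t)\\
&\qquad=t\beta+t_0\big(x_t+2/\beta-C(x_t)\big)+nC(x_t)\\
&\qquad=n\beta-Lx_t+2t_0/\beta+LC(x_t).
\end{aligned}$$
By (11), this is at most $n\beta+O(\Delta)$. So the state fits in $n\beta+O(\Delta)$ bits at every time. Finally, (8) and (2) give
$$\frac BN\le(1-\varepsilon)\beta+\varepsilon+\frac\beta N+O\Big(\frac{\log^2\beta}\beta\Big)=(1-\varepsilon)\beta+O\Big(\frac{\log^2\beta}\beta+\frac1\kappa\Big).$$
This proves Theorem 4.1 and completes the proof of Theorem 3.1. ∎
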